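# The Second-Order Cost of Memory in One-Pass Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass algorithms with memory linear in the dimension $d$ can match the leading $1/n$ term in the mean squared error of batch estimation. The next term is $O(n^{-2})$ in the batch setting, whereas the best bound known for these algorithms is $O(n^{-3/2})$. We show that the **optimal second-order term** is $\Theta(n^{-2}\log n)$. The upper bound holds for smooth strongly convex stochastic optimization and uses two gradients per sample. The lower bound allows unlimited computation. For regular parametric models we also determine the **memory trade-off**: up to $O(d)$ words of memory, the optimal coefficient of $n^{-2}\log n$ is an explicit function of the budget and of the spectrum of the statistical curvature. In Gaussian least squares with large $d$, having only $\frac{\beta}{4}d(d+1)\log_2 n$ bits, where $0<\beta<1$, costs about $(d+1)(1-\beta+\beta\log\beta)\log n$ extra samples.

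## 1 Introduction

A learner that reads each of $n$ samples once and keeps a few parameter vectors can be as accurate, to first order, as one that stores the data (Polyak and Juditsky, 1992; Frostig et al., 2015). In both cases the error has the form
$$
n(\hat\theta-\theta_*)=U_n+\Lambda_n ,
$$
where $U_n$ is a sum of independent influence vectors with covariance $\mathcal V_*$, and the *lag* $\Lambda_n$ is of smaller order. The mean squared error is $\operatorname{tr}(\mathcal V_*)/n$ plus a remainder.

For regular batch estimators the lag is of order one and the remainder is $O(n^{-2})$. For one-pass methods with linear memory, the remainder has been lowered from $n^{-7/6}$ (Moulines and Bach, 2011) to $n^{-5/4}$ (Gadat and Panloup, 2023) and $n^{-3/2}$ (Li et al., 2022). These results leave open how small it can be, and whether limited memory forces any loss in its order. We answer both questions.

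The loss has a simple cause. At time $t$ the learner evaluates a gradient at distance about $t^{-1/2}$ from the optimum. Correcting that gradient later requires the Hessian of the same sample. If the random part of the Hessian has been forgotten, an error of variance about $1/t$ remains, and these variances sum to $\log n$. Keeping one coordinate of the running Hessian until time $t$ costs $\frac12\log_2t$ bits. We prove that no encoding improves on this accounting.

**Contributions.**

1. **An optimal linear-memory method.** A recursive gradient method whose step size falls and then rises has remainder $O(n^{-2}\log n)$ (Theorem 1).
2. **A lower bound for all learners.** In Gaussian least squares, removing the logarithm requires $\Omega(d^2\log n)$ bits, even when the design distribution is known (Corollary 1).
3. **The coefficient at every budget.** In every regular model, our upper and lower bounds on the coefficient agree up to a shift of $10d$ words (Theorem 2).

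**Scope.** The dimension is fixed and $n\to\infty$. Learners know $n$ in both the upper and the lower bounds.

## 2 Setup

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. Logarithms are natural unless a base is shown. The samples $Z_1,\dots,Z_n$ are i.i.d.

### 2.1 One-pass learners

A *word* is $\frac12\log_2n$ bits.

**Definition 1 ($b$-word learner).** A $b$-word learner starts from a fixed state $M_0$ and sets $M_t=\mathsf{up}_t(M_{t-1},Z_t,\omega)$. Each $M_t$ lies in a set of at most $n^{b/2}$ elements. The seed $\omega$ is independent of the data, and the maps $\mathsf{up}_t$ are arbitrary measurable maps. The output $\hat\theta$ is a function of $(M_n,\omega)$.

### 2.2 Stochastic optimization

**Assumption 1 (Smooth strongly convex risk).** The function $F\in C^4(\mathbb R^d)$ has minimizer $\theta_*$, bounded third and fourth derivatives, and $\nabla^2F\succeq\mu\,\mathrm{Id}$ for some $\mu\in(0,1]$. The loss $f(\cdot,z)$ is $C^3$, with $\mathbb E\nabla f(\theta,Z)=\nabla F(\theta)$ and
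$$
\|\nabla f(\theta_*,Z)\|_4<\infty,\qquad \sup_\theta\|\nabla^2f(\theta,Z)\|_4\le L,\qquad \sup_\theta\|\nabla^3f(\theta,Z)\|_2<\infty .
$$

Put $H=\nabla^2F(\theta_*)$ and $\mathcal V_*=\operatorname{Cov}(H^{-1}\nabla f(\theta_*,Z))$.

### 2.3 Regular models and the curvature spectrum

**Assumption 2 (Regular model).** The set $\Theta\subset\mathbb R^d$ is bounded, open and convex. The laws $P_\theta$, $\theta\in\Theta$, are distinct and have positive densities $p_\theta=e^{\ell_\theta}$. The map $\theta\mapsto\ell_\theta(z)$ is $C^4$. Its derivatives of orders one to four are bounded by $\bar\ell(z)$, where $\sup_\theta\mathbb E_\theta\bar\ell^{\,q}<\infty$ for every $q$. With $s_\theta=\nabla\ell_\theta$, the Fisher information $\mathcal J(\theta)=\mathbb E_\theta s_\theta s_\theta^\top$ is uniformly positive definite.

Pointwise risk can be lowered by superefficiency, so we average over $\theta$. Fix a $C^1$ probability density $\pi$ on $\mathbb R^d$ with compact support $\Theta_0\subset\Theta$ and $\int_{\pi>0}|\nabla\pi|^2/\pi<\infty$. Set
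$$
R_n(b)=\inf_{b\text{-word learners}}\int\mathbb E_\theta|\hat\theta-\theta|^2\,\pi(\theta)\,d\theta,\qquad v_\pi=\int\operatorname{tr}\mathcal J(\theta)^{-1}\pi(\theta)\,d\theta .
$$
Define
$$
u_\theta=\mathcal J(\theta)^{-1}s_\theta,\qquad U_t(\theta)=\sum_{i\le t}u_\theta(Z_i),\qquad \psi_\theta=\theta+u_\theta,\qquad \Gamma_\theta=-\mathbb E_\theta\nabla^2\psi_\theta .
$$
Thus $\Gamma_\theta$ is a symmetric bilinear map into $\mathbb R^d$. Define the $d\times d$ matrix $\kappa_\theta(z)$ by
$$
\kappa_\theta(z)x=\nabla\psi_\theta(z)x-\Gamma_\theta[x,u_\theta(z)]. \tag{1}
$$
Appendix II shows that $\mathcal J\kappa_\theta$ is the residual of the centered sample Hessian after linear regression on the score.

**Definition 2 (Curvature spectrum).** The *curvature operator* is the covariance operator, on $\mathbb R^{d\times d}$, of $\kappa_\theta(Z)\mathcal J(\theta)^{-1/2}$ under $P_\theta$. Let $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$ be its eigenvalues, padded with zeros. For real $m,b\ge0$, put
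$$
T_\theta(m)=\int_m^\infty\lambda_{\lceil x\rceil}(\theta)\,dx,\qquad \Phi(b)=\int\!\!\int_0^1T_\theta(b/\tau)\,d\tau\,\pi(\theta)\,d\theta . \tag{2}
$$

For integer $m$, $T_\theta(m)$ sums all but the $m$ largest eigenvalues. At most $D=d(d+1)/2$ eigenvalues are nonzero. For $d=1$, $\mathcal J\lambda_1$ is the squared statistical curvature of Efron (1975).

## 3 Method

### 3.1 Recursive gradients with a two-sided step size

**Algorithm 1.** Choose $\theta_0=\theta_1$ and $N_0=0$. For $t=1,\dots,n$, set
$$
N_t=N_{t-1}+t\,\nabla f(\theta_t,Z_t)-(t-1)\nabla f(\theta_{t-1},Z_t),
$$
$$
\theta_{t+1}=\theta_t-\frac{N_t}{(t+1)w_t},\qquad w_t=\max\Big\{\frac{576L^2}{\mu},\ \frac{\mu^2}{16}\min(t,n-t)\Big\}.
$$
Output $\theta_n$.

The recursion is that of ROOT-SGD (Li et al., 2022), with a new step size $1/w_t$. The steps sum to $O(\log n)$, which limits the noise caused by moving the iterate. They return to constant size at the end, so the last samples are used.

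### 3.2 Natural gradient with a partial curvature correction

**Algorithm 2.** Given a budget $b'$ for counters, do the following.

1. Run the natural gradient recursion $c_t=c_{t-1}+u_{c_{t-1}}(Z_t)/t$ (Amari, 1998). Write $\delta_t=c_t-c_{t-1}$.
2. At time $t_1=\lceil\log n\rceil$, record $\bar c=c_{t_1}$. Let $E_1,\dots,E_{d^2}$ be an orthonormal eigenbasis of the curvature operator at $\bar c$, ordered by decreasing eigenvalue. Put $R=\mathcal J(\bar c)^{1/2}$.
3. Call counter $j$ *live* while $t_1<t\le n^{b'/j}$. It holds $a_{t,j}=\sum_{t_1<i\le t}\langle\kappa_{c_{i-1}}(Z_i)R^{-1},E_j\rangle$. Put $A_t=\sum_{j\text{ live}}a_{t,j}E_jR$.
4. Accumulate $C_t=\sum_{i\le t}\big(A_i\delta_i+\frac i2\Gamma_{c_{i-1}}[\delta_i,\delta_i]\big)$, and output $\hat\theta=c_n+C_n/n$.

Appendix V specifies the rounding and a projection that keeps $c_t$ in $\Theta$.

## 4 Theory

We first state the bound for linear memory. We then relate risk to lag exactly and use this relation to obtain the trade-off. Proofs are in Appendices I–V.

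### 4.1 Linear memory

**Theorem 1 (Second-order upper bound).** Under Assumption 1, Algorithm 1 satisfies
$$
\Big\|n(\theta_n-\theta_*)+H^{-1}\sum_{t\le n}\nabla f(\theta_*,Z_t)\Big\|_2=O(\sqrt{\log n}),\qquad
\mathbb E|\theta_n-\theta_*|^2=\frac{\operatorname{tr}\mathcal V_*}{n}+O\Big(\frac{\log n}{n^2}\Big).
$$
The constants depend only on $d$, $|\theta_1-\theta_*|$ and the bounds in Assumption 1. The same conclusions hold for a rounded version that uses $25d$ words.

### 4.2 From lag to risk

**Proposition 1 (Risk identity).** Under Assumption 2, let $\theta\sim\pi$ and define $a_i(\theta)=\pi^{-1}\sum_j\partial_j\big(\pi(\mathcal J^{-1})_{ij}\big)$. Then $\mathbb E|a|^2<\infty$, and every estimator of finite risk satisfies
$$
n^2\,\mathbb E|\hat\theta-\theta|^2-nv_\pi=\mathbb E\big|n(\hat\theta-\theta)-U_n(\theta)-a(\theta)\big|^2-\mathbb E|a(\theta)|^2. \tag{3}
$$

### 4.3 The memory trade-off

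By (3), a good learner must retain the sum $U_n(\theta)$ without knowing $\theta$. Appendix IV shows that it then pays for whatever it forgets about sums of $\kappa_\theta$. The next lemma limits what it can remember.

**Lemma 1 (Memory needed for a sum).** Let $\phi(Z)\in\mathbb R^r$ have mean zero, identity covariance and a finite fourth moment. For any deterministic learner with at most $e^S$ states at each time, and any interval $(s,t]$ of length $k$,
$$
\frac1k\,\mathbb E\Big|\mathbb E\Big[\sum_{s<i\le t}\phi(Z_i)\,\Big|\,M_s,M_t\Big]\Big|^2\le\frac{2S}{\log k}+o(1)\qquad(k\to\infty).
$$
The $o(1)$ term depends only on $k$ and the law of $\phi(Z)$.

At time $n^\tau$, a $b$-word learner can therefore retain about $b/\tau$ coordinates. This is the origin of (2).

**Theorem 2 (Memory trade-off).** Under Assumption 2, let $\mathcal D_n(b)=n^2R_n(b)-nv_\pi$.

1. For every $b>0$, $\ \liminf_n\mathcal D_n(b)/\log n\ge\Phi(b)$.
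2. For $b\ge10d$, $\ \limsup_n\mathcal D_n(b)/\log n\le\Phi(b-10d)$.
3. For $b\ge d^2+10d$, and also with unlimited memory, $\mathcal D_n(b)=O(1)$.

## 5 Gaussian least-squares specialization

Let $Z=(x,y)$, where $x\sim\mathcal N(0,\mathrm{Id})$ and $y=\langle x,\theta\rangle+\sigma\xi$ with $\xi\sim\mathcal N(0,1)$ independent of $x$. Assumption 1 holds for the square loss, and Assumption 2 holds on any ball.

Here $v_\pi=d\sigma^2$, $\Gamma=0$ and $\kappa\mathcal J^{-1/2}=\sigma(\mathrm{Id}-xx^\top)$. Since $\operatorname{Var}(x^\top Ax)=2|A|^2$ for symmetric $A$, the nonzero spectrum consists of $D$ copies of $2\sigma^2$. Evaluating (2) gives the following.

**Corollary 1.** Let $h(\beta)=1-\beta+\beta\log\beta$ on $[0,1]$, and $h(\beta)=0$ for $\beta>1$. With $b=\beta D$,
$$
h(\beta)-o(1)\ \le\ \frac{n^2R_n(b)-nd\sigma^2}{\sigma^2d(d+1)\log n}\ \le\ h\Big(\beta-\frac{20}{d+1}\Big)+o(1),
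$$
where the upper bound requires $b\ge10d$.

We have $h>0$ on $[0,1)$, and $25d<D$ for $d\ge50$. So the logarithm in Theorem 1 is necessary, and it remains necessary for every budget below $D$ words. Dividing $\mathcal D_n(b)$ by $v_\pi$ converts it into a number of extra samples, the deficiency of Hodges and Lehmann (1970).

The constant can be checked directly. The risk $r_t$ of stochastic gradient descent with step $1/t$ obeys
$$
t^2r_t=(t-1)^2r_{t-1}+(d+1)r_{t-1}+d\sigma^2 ,
$$
so $n^2r_n=nd\sigma^2+\sigma^2d(d+1)\log n+O(1)$. As $d$ grows, no learner with $o(d^2)$ words improves this coefficient by a constant factor.

## 6 Discussion and limitations

Statistical curvature classically measures the bounded amount of information lost by summarizing a sample once. A one-pass learner summarizes repeatedly and pays on each of $\log n$ time scales, in the directions that it cannot afford to store.

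We have not closed the gap of $10d$ words in Theorem 2, which matters when $d$ is small. Algorithm 2 uses the form of the model. Algorithm 1 does not, but we prove only the optimal order for it, and we do not optimize its dependence on $d$, $\mu$ and $L$. We leave open whether that order is attainable with $O(d)$ words when neither the model nor the horizon is known.

## Related Works

**Remainders in one-pass estimation.** The closest upper bound is that of Li et al. (2022), whose recursion and martingale decomposition we use. Sheshukova et al. (2025) obtain a remainder of order $n^{-3/4}$ in root mean squared error by extrapolation. Li and Song (2026) split an online estimate into a batch term and a lag to transfer first-order risk. We need an exact relation between lag and risk, and obtain it by keeping the remainder in the van Trees argument (Gill and Levit, 1995).

**Memory lower bounds.** Dagan et al. (2019) prove quadratic space bounds for linear prediction. For noiseless or nearly noiseless Gaussian regression, Sharan et al. (2019) and OpenAI (2026) show that subquadratic memory increases the sample complexity. Wu et al. (2026) determine the order of the risk in streaming mean estimation. Our lower bound applies at fixed noise, where the leading term is attainable exactly. The information quantity and the use of all time scales in Lemma 1 come from Braverman et al. (2020). We add a comparison of neighboring scales, which gives the sharp constant needed for (2).

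**Statistical curvature.** Efron (1975), following Fisher and Rao, relates curvature to the information lost by the maximum likelihood estimator. Amari (1985) studies its recovery from statistics in the curvature directions. The counters of Algorithm 2 are running versions of such statistics.

## Appendix I. The linear-memory upper bound

### Auxiliary Lemma I.L1

**Claim.** If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$.

**Proof.** Put $x=\|X\|_4$ and $y=\|Y\|_4$. In the expansion of $|X+Y|^4$, the term linear in $Y$ has mean zero. Hölder's inequality gives $\mathbb E|X+Y|^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2$. ∎

### Proof of Theorem 1

Put $e_t=\theta_t-\theta_*$, $\varepsilon_t(\theta)=\nabla f(\theta,Z_t)-\nabla F(\theta)$ and $\tilde\varepsilon_t(\theta)=\varepsilon_t(\theta)-\varepsilon_t(\theta_*)$.

**STEP 1 (recursions).** The iterate $\theta_t$ depends only on $Z_1,\dots,Z_{t-1}$. Hence $W_t=N_t-t\nabla F(\theta_t)$ is a martingale with increments
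$$
\Delta W_t=\varepsilon_t(\theta_*)+\zeta_t,\qquad \zeta_t=t\,\tilde\varepsilon_t(\theta_t)-(t-1)\tilde\varepsilon_t(\theta_{t-1}). \tag{I.1}
$$
The map $\varepsilon_t$ is $2L$-Lipschitz into $L^4$, so
$$
\|\zeta_{t+1}\|_4\le2L\big(\|N_t\|_4/w_t+\|e_t\|_4\big). \tag{I.2}
$$
Let $H_t$ be the average of $\nabla^2F$ over the segment from $\theta_t$ to $\theta_{t+1}$. Then
$$
N_{t+1}=(\mathrm{Id}-H_t/w_t)N_t+\nabla F(\theta_t)+\Delta W_{t+1}. \tag{I.3}
$$
Since $w_t\ge L$, the operator norm of $\mathrm{Id}-H_t/w_t$ is at most $1-\mu/w_t$. Also $w_{t+1}\ge w_t-\mu/16$.

**STEP 2 (moments).** We claim that for a constant $K$,
$$
\|N_t\|_4\le K\sqrt{w_t},\qquad\|W_t\|_4\le K\sqrt t. \tag{I.4}
$$
There is a constant $t_0$ such that $w_t\le\mu^2t/16$ for $t\ge t_0$. Choose $K$ so that (I.4) holds for $t\le t_0$ and $\|\varepsilon_1(\theta_*)\|_4\le K\sqrt\mu/8$.

Suppose (I.4) holds at some $t\ge t_0$. Strong convexity and $t\nabla F(\theta_t)=N_t-W_t$ give
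$$
\mu\|e_t\|_4\le\|\nabla F(\theta_t)\|_4\le\frac{2K}{\sqrt t}\le\frac{\mu K}{2\sqrt{w_t}}.
$$
By (I.2), $\|\zeta_{t+1}\|_4\le3LK/\sqrt{w_t}\le K\sqrt\mu/8$. Therefore $4\|\Delta W_{t+1}\|_4^2\le\mu K^2/4$. Lemma I.L1 now gives $\|W_{t+1}\|_4^2\le K^2(t+1)$ and
$$
\|N_{t+1}\|_4^2\le K^2w_t\Big(1-\frac{\mu}{2w_t}\Big)^2+\frac{\mu K^2}4\le K^2\Big(w_t-\frac\mu4\Big)\le K^2w_{t+1}.
$$
This proves (I.4). In particular,
$$
\|e_t\|_4=O(t^{-1/2}),\qquad\|N_n\|_4=O(1),\qquad\sum_{t\le n}\|\zeta_t\|_4^2=O(\log n).
$$

**STEP 3 (lag).** We have $He_n=\nabla F(\theta_n)+O(|e_n|^2)$ and $n\nabla F(\theta_n)=N_n-W_n$. The $\zeta_t$ are martingale differences, so the first assertion of the theorem follows. Since $\mathbb EW_n=0$, we also get $|\mathbb Ee_n|=O(1/n)$.

**STEP 4 (cross terms).** Let $\chi(\theta)=\mathbb E\langle H^{-1}\varepsilon_1(\theta_*),H^{-1}\tilde\varepsilon_1(\theta)\rangle$. By Taylor's formula, $\chi(\theta)$ is a linear function of $\theta-\theta_*$ plus $O(|\theta-\theta_*|^2)$. The form of $\zeta_t$ makes the following sum telescope:
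$$
\sum_{t\le n}\mathbb E\langle H^{-1}\varepsilon_t(\theta_*),H^{-1}\zeta_t\rangle=n\,\mathbb E\chi(\theta_n)=O(1).
$$
Hence $\mathbb E|H^{-1}W_n|^2=n\operatorname{tr}\mathcal V_*+O(\log n)$.

Next let $\Xi_t=\mathbb E[N_tW_t^\top]$. By (I.3),
$$
\Xi_{t+1}=\Big(\mathrm{Id}-\frac H{w_t}\Big)\Xi_t-\frac{\mathbb E[(H_t-H)N_tW_t^\top]}{w_t}+\mathbb E[\nabla F(\theta_t)W_t^\top]+\mathbb E[\Delta W_{t+1}\Delta W_{t+1}^\top].
$$
Since $\|H_t-H\|_4=O(t^{-1/2})$, the last three terms are $O(1)$. Thus $|\Xi_{t+1}|\le(1-\mu/w_t)|\Xi_t|+O(1)$. Induction, using $w_{t+1}\ge w_t-\mu/16$, gives $|\Xi_t|=O(w_t)$. So $\Xi_n=O(1)$, and
$$
n^2\,\mathbb E|H^{-1}\nabla F(\theta_n)|^2=n\operatorname{tr}\mathcal V_*+O(\log n).
$$

**STEP 5 (from gradient to parameter).** For a fixed cubic form $P$,
$$
|H^{-1}\nabla F(\theta_n)|^2=|e_n|^2+P(e_n)+O(|e_n|^4).
$$
Let $\bar u=-n^{-1}H^{-1}\sum_t\varepsilon_t(\theta_*)$. Independence gives $\mathbb EP(\bar u)=O(n^{-2})$. Moreover,
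$$
\mathbb E|P(e_n)-P(\bar u)|\le C\|e_n-\bar u\|_2\big(\|e_n\|_4^2+\|\bar u\|_4^2\big)=O(n^{-2}\sqrt{\log n}).
$$
This proves the risk expansion.

**STEP 6 (finite precision).** Store $(\theta_t,N_t)$ on a grid of mesh $n^{-3}$, and define $W_t$ by (I.1) at the rounded iterates. Then $N_t=t\nabla F(\theta_t)+W_t+O(n^{-2})$, and (I.2)–(I.3) gain terms of size $O(n^{-2})$. Both inductive inequalities in Step 2 have slack at least $3\mu K^2/16$, so Steps 2–5 still apply.

If a coordinate exceeds $n^3$ in absolute value, stop and output $\theta_1$. By the fourth-moment bounds this has probability $O(n^{-9})$, so it affects neither conclusion. The number of states is $O(n^{12d})$, which is at most $n^{25d/2}$ for large $n$. ∎

## Appendix II. Model identities

### Proposition II.1

**Claim.** Under Assumption 2, $\psi_\theta$ is $C^3$ with derivatives bounded by $C(1+\bar\ell)$. The map $\theta\mapsto\Gamma_\theta$ is Lipschitz, and the curvature operator is continuous. For all $y\in\mathbb R^d$ and $c\in\Theta$,
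$$
\mathbb E_\theta\nabla\psi_\theta=0,\qquad\mathbb E_\theta\kappa_\theta=0,\qquad\mathbb E_\theta[\kappa_\theta\langle s_\theta,y\rangle]=0, \tag{II.1}
$$
$$
|\mathbb E_\theta u_c+(c-\theta)|+|\mathbb E_\theta\kappa_c|\le C|c-\theta|^2. \tag{II.2}
$$

**Proof.** Suppose a scalar function $g_\theta(z)$ is $C^1$ in $\theta$, and that it and its derivative are bounded by a polynomial in $\bar\ell$. Then
$$
\nabla\mathbb E_\theta g_\theta=\mathbb E_\theta[\nabla g_\theta+g_\theta s_\theta].
$$
To see this, integrate along a segment and use Fubini's theorem. The right side is continuous by Scheffé's lemma and the moment bounds. This rule shows that $\mathcal J$ has three bounded continuous derivatives, and the regularity claims follow.

Differentiating $\mathbb E_\theta u_\theta=0$ and using $\mathbb E_\theta u_\theta s_\theta^\top=\mathrm{Id}$ gives $\mathbb E_\theta\nabla\psi_\theta=0$. Differentiating again gives $\mathbb E_\theta[\nabla\psi_\theta x\,\langle s_\theta,y\rangle]=\Gamma_\theta[x,y]$. With (1), this proves (II.1). For (II.2), expand $c\mapsto\mathbb E_\theta\psi_c$ at $\theta$, and $\theta\mapsto\mathbb E_\theta\kappa_c$ at $c$. Both first derivatives vanish by (II.1). ∎

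The matrix $\mathcal J\nabla\psi_\theta$ equals $\nabla^2\ell_\theta+\mathcal J$ plus a linear function of $s_\theta$. By (II.1), $\mathcal J\kappa_\theta$ is therefore the regression residual described in Section 2.3. It is symmetric, so the curvature operator has rank at most $D$.

### Proof of Proposition 1

We have $|a|\le C(1+|\nabla\pi|/\pi)$, so $\mathbb E|a|^2<\infty$. For fixed data with likelihood $p_\theta^{n}$,
$$
\sum_j\partial_j\big(\pi(\mathcal J^{-1})_{ij}\,p^n_\theta\big)=\pi\,p_\theta^n\,(U_n+a)_i .
$$
Multiply by $(\hat\theta-\theta)_i$, integrate by parts in $\theta$, sum over $i$, and integrate over the data and the seed. This gives $\mathbb E\langle\hat\theta-\theta,U_n+a\rangle=v_\pi$. Also $\mathbb E|U_n+a|^2=nv_\pi+\mathbb E|a|^2$. Expanding the square proves (3). ∎

## Appendix III. The memory needed for a sum

Fix a deterministic learner and a centered square-integrable function $\phi$. For an interval $B=(s,t]$, put
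$$
X_B=\sum_{i\in B}\phi(Z_i),\qquad Y_B=\mathbb E[X_B\mid M_s,M_t],\qquad V_B=\mathbb E|Y_B|^2,\qquad\mathcal L_B=\mathbb E|X_B-Y_B|^2 .
$$

### Auxiliary Lemma III.L1 (cutting an interval)

**Claim.** Partition $B$ into intervals $B_q$, and let $\mathcal G$ be generated by the states at their endpoints. Then $\mathbb E[X_{B_q}\mid\mathcal G]=Y_{B_q}$, the $Y_{B_q}$ are orthogonal in $L^2$, and
$$
\mathcal L_B-\sum_q\mathcal L_{B_q}=\sum_qV_{B_q}-V_B=\mathbb E\Big|Y_B-\sum_qY_{B_q}\Big|^2\ge0. \tag{III.1}
$$

**Proof.** Prescribing the endpoint states imposes one condition on the data before $B$ and one on each block. The condition on a block is that it drives its initial state to its final state. So, given $\mathcal G$, the blocks are independent, and the law of each depends only on its two endpoint states. This proves the first claim and shows that $\mathbb E|X_B-\sum_qY_{B_q}|^2=\sum_q\mathcal L_{B_q}$.

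Pythagoras' theorem and $V_B+\mathcal L_B=(t-s)\mathbb E|\phi|^2$ now give (III.1). If $B_q$ precedes $B_{q'}$, then $\mathbb E\langle Y_{B_q},Y_{B_{q'}}\rangle=\mathbb E\langle Y_{B_q},X_{B_{q'}}\rangle=0$ by independence. ∎

### Auxiliary Lemma III.L2 (information and correlation)

**Claim.** Let $\phi$ be as in Lemma 1. There is a sequence $\epsilon_p\to0$ with the following property. If $B$ has length $p$, $O$ is a finite-valued random variable, and $\zeta\in\mathbb R^r$ is a function of $O$, then the mutual information satisfies
$$
I(Z_B;O)\ge\mathbb E\langle X_B/\sqrt p,\zeta\rangle-\tfrac12\mathbb E|\zeta|^2-\epsilon_p .
$$

**Proof.** Let $\xi=X_B/\sqrt p$. Define $\xi'$ in the same way from the centered version of $\phi\mathbf 1\{|\phi|\le p^{1/4}\}$, whose covariance is at most the identity. Then $\|\xi-\xi'\|_2\to0$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$$
\log\mathbb Ee^{\langle y,\xi'\rangle}\le\tfrac12|y|^2\exp(2p^{-1/8})\qquad\text{for }|y|\le p^{1/8}.
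$$
Let $m=\mathbb E[\xi\mid O]$ and $y=m\mathbf 1\{|m|\le p^{1/8}\}$. Apply the Donsker–Varadhan inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Qg-\log\mathbb E_Pe^g$ for each value of $O$. This gives
$$
I(Z_B;O)\ge\mathbb E\langle y,\xi'\rangle-\tfrac12\exp(2p^{-1/8})\,\mathbb E|y|^2=\tfrac12\mathbb E|m|^2-o(1).
$$
The last step uses $\mathbb E|m|^4\le\mathbb E|\xi|^4=O(1)$ and is uniform in $O$. Finally, $\frac12|m|^2\ge\langle m,\zeta\rangle-\frac12|\zeta|^2$. ∎

### Proof of Lemma 1

The left side is at most $r$, so assume $2S\le r\log k$. Fix an integer $Q\ge3$, and first suppose that $k=Q^J$.

**STEP 1 (information budget).** For $B'=(s',t']$ and $i\ge t'$, put
$$
\iota(B',i)=I(Z_{B'};M_{s'},M_i)=I(Z_{B'};M_i\mid Z_1,\dots,Z_{s'}).
$$
The equality holds because the data after $s'$ are independent of the past, which affects $M_i$ only through $M_{s'}$. By the chain rule, the sum of $\iota(B',i)$ over disjoint intervals ending by time $i$ is at most $S$. By data processing, $\iota(B',i)$ is nonincreasing in $i$.

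**STEP 2 (one node of a tree).** Divide $B$ into a $Q$-ary tree whose level-$l$ intervals have length $Q^l$. Let $k\gamma_l$ be the sum of $V_{B'}$ over level $l$. By (III.1),
$$
r\ge\gamma_0\ge\dots\ge\gamma_J=V_B/k .
$$
Fix a node $B'$ with children $B_1,\dots,B_Q$ of length $p=Q^l$. Put $\Sigma=\sum_qV_{B_q}$ and $\Delta=\Sigma-V_{B'}$.

Consider a window $W=B_q\cup\dots\cup B_{q+w-1}$, where $2\le w\le Q$, and let $i_W$ be its right endpoint. Applying (III.1) to $B'$, with $W$ as one part, shows that $0\le\sum_{B_j\subset W}V_{B_j}-V_W\le\Delta$. Lemma III.L1 and Cauchy–Schwarz then give
$$
\mathbb E\langle X_{B_q},Y_W\rangle=\mathbb E\langle Y_{B_q},Y_W\rangle\ge V_{B_q}-\sqrt{rp\Delta}.
$$
Apply Lemma III.L2 with $\zeta=Y_W/(w\sqrt p)$:
$$
\iota(B_q,i_W)\ge\frac{V_{B_q}}{wp}-\frac{\sum_{B_j\subset W}V_{B_j}}{2w^2p}-\sqrt{r\Delta/p}-\epsilon_p .
$$
Sum over the windows of a fixed length $w$. All but $w-1$ children start such a window, so the first terms sum to at least $\Sigma/(wp)-r$. Each child lies in at most $w$ windows, so the second terms sum to at most $\Sigma/(2wp)$. Summing over $w$ yields
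$$
\sum_W\iota(B_q,i_W)\ge\frac{\Sigma}{2p}(\log Q-1)-Qr-Q^2\big(\sqrt{r\Delta/p}+\epsilon_p\big). \tag{III.2}
$$

**STEP 3 (all levels).** Choose $i$ uniformly in $B$. At each level, take the earlier siblings of the interval containing $i$. All these intervals are disjoint, so their values $\iota(\cdot,i)$ sum to at most $S$. In the terms of level $l$, replace $i$ by the right endpoint of its level-$l$ interval. This can only decrease them.

Now average over $i$. Each window of level-$l$ intervals receives weight $Q^l/k$. The mean of $\Delta/p$ over their parent nodes is $Q(\gamma_l-\gamma_{l+1})$. By (III.2) and Jensen's inequality,
$$
S\ge\sum_{l<J}\Big[\frac{\gamma_l}2(\log Q-1)-r-Q\sqrt{rQ(\gamma_l-\gamma_{l+1})}-Q\epsilon_{Q^l}\Big].
$$
Since $\sum_l\sqrt{\gamma_l-\gamma_{l+1}}\le\sqrt{rJ}$, the last two terms sum to $o(J)$. Rearranging and using $2S\le r\log k$ gives
$$
\frac{V_B}k\le\frac{2S}{\log k}+\frac{3r}{\log Q-1}+o(1).
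$$

**STEP 4 (general length).** If $Q^{J+1}\le k<Q^{J+2}$, cut $B$ into intervals of length $Q^J$ and a remainder of length at most $k/Q$. By (III.1), the same bound holds with an extra term $r/Q$. Let $k\to\infty$ and then $Q\to\infty$. ∎

## Appendix IV. The lower bound

We prove Theorem 2(1). By fixing the seed, we may assume that the learners are deterministic. Write $X_B(\theta)$, $Y_B(\theta)$ and $\mathcal L_B(\theta)$ for the quantities of Appendix III with $\phi=u_\theta$ under $P_\theta$. The densities are positive, so the same pairs of states have positive probability for every $\theta$. For each such pair, $Y_B(\theta)$ is continuous in $\theta$.

**STEP 1 (reduction to blocks).** The vector $n(\hat\theta-\theta)-a(\theta)$ is a function of $(\theta,M_n)$. By (3), it suffices to prove
$$
\liminf_n\frac1{\log n}\int\mathcal L_{(0,n]}(\theta)\,\pi(\theta)\,d\theta\ge\Phi(b). \tag{IV.1}
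$$
Pass to a subsequence attaining the lower limit, which we may assume finite. Along a further subsequence, for $\pi$-almost every $\theta_0$, we eventually have $\mathcal L_{(0,n]}(\theta_0)\le\log^2n$. By (III.1), it follows that
$$
\mathcal L_B(\theta_0)\le\log^2n\qquad\text{for every interval }B. \tag{IV.2}
$$
Fix $\eta\in(0,1)$. Let $\mathcal B$ consist of the intervals between consecutive points $\lfloor(1+\eta)^j\rfloor$ in $[n^\eta,n]$. There are $O(\log n)$ of them, and $\mathcal L_{(0,n]}\ge\sum_{B\in\mathcal B}\mathcal L_B$.

**STEP 2 (change of measure).** Fix $B=(s,t]\in\mathcal B$ and put $k=t-s$. Let $\varphi_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$. Given $\theta$ and the data,
$$
q(\theta_0\mid\theta)=\varphi_{\mathcal J(\theta)^{-1}/t}\Big(\theta_0-\frac1t\sum_{i\le t}\psi_\theta(Z_i)\Big)
$$
is a probability density in $\theta_0$. Insert its integral over $\{\pi>0\}$, which is at most one, into $\int\mathcal L_B\,\pi$. Then change the data law from $P_\theta$ to $P_{\theta_0}$. With $\theta=\theta_0+h/\sqrt t$, Tonelli's theorem gives $\int\mathcal L_B\,\pi\ge\int G_B\,\pi$, where
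$$
G_B(\theta_0)=\mathbb E_{\theta_0}\int w(h)\,|X_B(\theta)-Y_B(\theta)|^2\,dh,\qquad
w(h)=t^{-d/2}\,\frac{\pi(\theta)}{\pi(\theta_0)}\,q(\theta_0\mid\theta)\prod_{i\le t}\frac{p_\theta(Z_i)}{p_{\theta_0}(Z_i)} .
$$

**STEP 3 (local expansions).** Fix $\theta_0$ with $\pi(\theta_0)>0$ that satisfies (IV.2). In Steps 3–5, probabilities and the objects $\mathcal J,\Gamma,\kappa$ refer to $\theta_0$. All $o_P(1)$ terms hold along any sequence of blocks from $\mathcal B$, uniformly for $h$ in bounded sets.

Put $g=U_t(\theta_0)/\sqrt t$. By Taylor's formula and the law of large numbers, the log likelihood ratio in $w$ is $h^\top\mathcal Jg-\frac12h^\top\mathcal Jh+o_P(1)$. Since $\mathbb E\nabla\psi_{\theta_0}=0$, we also have $\sqrt t\,\big(t^{-1}\sum_{i\le t}\psi_\theta(Z_i)-\theta_0\big)=g+o_P(1)$. Hence
$$
w(h)=\varphi_{\mathcal J^{-1}}(h-g)\,(1+o_P(1)). \tag{IV.3}
$$
With $K_B=\sum_{i\in B}\kappa(Z_i)$, Taylor's formula and (1) give
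$$
X_B(\theta)=X_B(\theta_0)+\frac{K_Bh+\Gamma[h,X_B(\theta_0)]-kh}{\sqrt t}-\frac k{2t}\Gamma[h,h]+o_P(1). \tag{IV.4}
$$
Let $\hat g=\mathbb E[g\mid M_t]$. By (IV.2) and $t\ge n^\eta$, both $g-\hat g$ and $(X_B(\theta_0)-Y_B(\theta_0))/\sqrt t$ tend to zero in $L^2$. So we may replace $g$ by $\hat g$ in (IV.3), and $X_B(\theta_0)$ by $Y_B(\theta_0)$ inside $\Gamma$ in (IV.4).

**STEP 4 (the states must predict $K_B$).** Put $N=K_B\mathcal J^{-1/2}/\sqrt t$. Restrict the integral to $h=\hat g+\mathcal J^{-1/2}x$ with $|x|\le\varrho$. Since $\hat g$ is tight, Step 3 applies uniformly on this set. The weight becomes $(1+o_P(1))\,\nu(dx)$, where $\nu$ is the standard Gaussian measure restricted to the ball. Moreover,
$$
X_B(\theta)-Y_B(\theta)=\alpha+Nx-y(x,M_s,M_t)+o_P(1),
$$
where $\alpha$ does not depend on $x$ and $y$ is a deterministic function. We set $y=0$ when some $\theta$ in this range leaves $\Theta_0$. That event is determined by $M_t$ and has vanishing probability.

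We have $\int x\,d\nu=0$ and $\int xx^\top d\nu=c_\varrho\,\mathrm{Id}$, with $c_\varrho\uparrow1$ as $\varrho\to\infty$. Let $\hat N=c_\varrho^{-1}\int yx^\top d\nu$, which is a function of $(M_s,M_t)$. Bessel's inequality gives
$$
\int w(h)\,|X_B(\theta)-Y_B(\theta)|^2dh\ge(1-o_P(1))\,c_\varrho\,\big(|N-\hat N|-o_P(1)\big)_+^2 .
$$
To take expectations, let $\hat N'$ be the projection of $\hat N$ onto the Frobenius ball of radius $\varrho$. On $\{|N|\le\varrho\}$, the quantity $|N-\hat N'|$ is at most both $|N-\hat N|$ and $2\varrho$. Off this event it is at most $2|N|$. Bounded convergence gives
$$
G_B(\theta_0)\ge c_\varrho\Big(\mathbb E|N-\hat N'|^2-4\,\mathbb E\big[|N|^2\mathbf 1\{|N|>\varrho\}\big]\Big)-o(1).
$$
Since $N$ is bounded in $L^4$ and $\varrho$ is arbitrary, we conclude that, uniformly over $\mathcal B$,
$$
G_B(\theta_0)\ge\mathbb E\big|N-\mathbb E[N\mid M_s,M_t]\big|^2-o(1). \tag{IV.5}
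$$

**STEP 5 (the memory constraint).** Expand $\kappa\mathcal J^{-1/2}=\sum_{j\le r}\sqrt{\lambda_j}\,\phi_jE_j$ in orthonormal eigenvectors with $\lambda_j>0$. Then $\phi=(\phi_j)$ satisfies the hypotheses of Lemma 1.

Let $\gamma^{(j)}\in[0,1]$ be the fraction of the variance of $\sum_{i\in B}\phi_j(Z_i)$ explained by $(M_s,M_t)$. The expectation in (IV.5) equals
$$
\frac kt\sum_j\lambda_j\big(1-\gamma^{(j)}\big)\ \ge\ \frac kt\,T_{\theta_0}\Big(\sum_j\gamma^{(j)}\Big).
$$
Lemma 1 with $S=\frac b2\log n$ gives $\sum_j\gamma^{(j)}\le b\log n/\log t+o(1)$, because $\log k=\log t+O(1)$. The function $T_{\theta_0}$ is nonincreasing and Lipschitz, and $k/t\ge(s/t)\log(t/s)$. Summing over the blocks and substituting $t=n^\tau$ gives
$$
\liminf_n\frac1{\log n}\sum_{B\in\mathcal B}G_B(\theta_0)\ge\frac1{1+\eta}\int_\eta^1T_{\theta_0}(b/\tau)\,d\tau .
$$
Apply Fatou's lemma in $\theta_0$, and then let $\eta\downarrow0$. This proves (IV.1). ∎

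## Appendix V. The matching upper bound

We prove Theorem 2(2)–(3), using Algorithm 2 with $b'=b-8d-1$. The notation $O_*(x)$ means that the $L^q$ norm is $O(x)$ for every $q$, uniformly over $\theta\in\Theta_0$ and $t\le n$. Put $e_t=c_t-\theta$.

**STEP 1 (projection).** Choose $\rho>0$ so that the closed $3\rho$-neighborhood of $\Theta_0$ lies in $\Theta$. By (II.2), we may also require that
$$
\langle c-\theta,\mathbb E_\theta u_c\rangle\le-\tfrac34|c-\theta|^2\qquad\text{whenever }|c-\theta|\le4\rho .
$$
By identifiability, continuity and compactness, there are finitely many events whose probabilities separate, by a fixed margin, any two points of $\Theta_0$ at distance at least $\rho$.

Count these events on the last $\min(j^2,2^{j-1})$ samples up to time $2^j$. For $2^j<t\le2^{j+1}$, let $\tilde\theta_t\in\Theta_0$ be a parameter whose probabilities are closest to the observed frequencies. Choose $\tilde\theta_1,\tilde\theta_2,c_0\in\Theta_0$ arbitrarily. Hoeffding's inequality gives $\mathbb P(|\tilde\theta_t-\theta|>\rho)=O(t^{-q})$ for every $q$. This uses $O(\log\log n)$ bits.

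After each natural gradient step, project onto the ball of radius $2\rho$ about $\tilde\theta_t$ and round to mesh $n^{-2}$. Round $\bar c$ to mesh $1/t_1$.

**STEP 2 (moments).** Suppose that $\tilde\theta_{t-1}$ and $\tilde\theta_t$ are within $\rho$ of $\theta$. This event is determined before time $t$. On it, $|e_{t-1}|\le4\rho$ and the projection cannot increase the distance to $\theta$. The errors are always bounded, so expanding the $2q$-th power gives
$$
\mathbb E|e_t|^{2q}\le\Big(1-\frac{3q}{2t}\Big)\mathbb E|e_{t-1}|^{2q}+\frac{C_q}{t^2}\,\mathbb E|e_{t-1}|^{2q-2}+\frac{C_q}{t^{2q}} .
$$
Since $3q/2>q$, induction on $q$ and then on $t$ gives $e_t=O_*(t^{-1/2})$. The projection is therefore active with probability $O(t^{-q})$ for every $q$.

Write $e=e_{t-1}$, evaluate $u,\psi,\kappa$ at $(\theta,Z_t)$, and write $\Gamma=\Gamma_\theta$. Taylor's formula gives
$$
t\delta_t=u-e+\nabla\psi\,e+\tfrac12\nabla^2\psi[e,e]+O_*(t^{-3/2}+n^{-1}). \tag{V.1}
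$$
We have $te_t-(t-1)e=t\delta_t+e$, and $\nabla\psi\,e$ is a martingale difference. Burkholder's inequality yields
$$
te_t=U_t+O_*(\log 2t). \tag{V.2}
$$

**STEP 3 (cancellation).** Put $\Omega_t=te_t-\frac t2\Gamma[e_t,e_t]-U_t$. By symmetry of $\Gamma$,
$$
\Omega_t-\Omega_{t-1}+\tfrac t2\Gamma[\delta_t,\delta_t]=t\delta_t+e-u-\Gamma[e,t\delta_t]-\tfrac12\Gamma[e,e].
$$
By (V.1) and (1), the right side equals
$$
\kappa e+\Big\{\tfrac12(\nabla^2\psi+\Gamma)[e,e]-\Gamma[e,\nabla\psi\,e]\Big\}+O_*(t^{-3/2}+n^{-1}).
$$
The term in braces is a martingale difference of size $O_*(1/t)$, so its sum is bounded in $L^2$. On the left, replacing $\Gamma$ by $\Gamma_{c_{t-1}}$ in $\frac t2\Gamma[\delta_t,\delta_t]$ costs $O_*(t^{-3/2})$. Summation by parts gives
$$
\sum_tA_t\delta_t=A_ne_n-\sum_t(A_t-A_{t-1})e_{t-1}.
$$
Since $n\Gamma[e_n,e_n]=O_*(1)$, we obtain
$$
n(\hat\theta-\theta)-U_n=\sum_{t\le n}\big(\kappa_\theta(Z_t)-(A_t-A_{t-1})\big)e_{t-1}+A_ne_n+O_{L^2}(1). \tag{V.3}
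$$
We round each summand of $C_t$ to mesh $1/n$, which preserves (V.3).

**STEP 4 (counters).** Let $\epsilon=1/(8d^2)$. Round each counter increment randomly, without bias, to a neighboring multiple of $n^{-\epsilon}$. The increments are $O_*(1)$, and by (II.2) their conditional means are $O(|e_{t-1}|^2)$. Thus every counter is $O_*(\sqrt t)$, and $A_ne_n=O_*(1)$.

Let $\Pi_t$ be the orthogonal projection onto the span of the live $E_j$, and put
$$
\kappa_t^\perp=\kappa_\theta(Z_t)-\Pi_t\big[\kappa_\theta(Z_t)R^{-1}\big]R .
$$
The sum in (V.3) differs from $\sum_t\kappa_t^\perp e_{t-1}$ in three ways.

- At most $d^2$ counters are discarded, and each contributes $O_*(1)$.
- Rounding contributes a martingale of variance $O(n^{-2\epsilon}\log n)$.
- Using $\kappa_{c_{t-1}}$ in place of $\kappa_\theta$ contributes terms of size $O_*(1/t)$. By (II.2), their conditional means are $O_*(t^{-3/2})$.

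Each contribution is bounded in $L^2$. Hence
$$
n(\hat\theta-\theta)-U_n=\sum_{t\le n}\kappa_t^\perp e_{t-1}+O_{L^2}(1). \tag{V.4}
$$

**STEP 5 (variance).** The sum in (V.4) is a martingale. The terms with $t\le t_1^2$ have total variance $O(\log\log n)$.

For larger $t$, (V.2) shows that $\sqrt t\,e_{t-1}-(U_{t-1}-U_{t_1})/\sqrt t\to0$ in $L^4$, uniformly. The vector $U_{t-1}-U_{t_1}$ is independent of $\kappa_t^\perp$ and has covariance $(t-1-t_1)\mathcal J(\theta)^{-1}$. If $m_t$ counters are live, then uniformly in $t$ and $\theta$,
$$
t\,\mathbb E|\kappa_t^\perp e_{t-1}|^2=\mathbb E|\kappa_t^\perp\mathcal J(\theta)^{-1/2}|^2+o(1)=T_\theta(m_t)+o(1).
$$
The last equality uses $\bar c\to\theta$ in probability and the continuity of $\mathcal J$ and of the curvature operator.

Now $m_t\ge\min\{d^2,(b'-1)\log n/\log t\}$, $T_\theta(d^2)=0$ and $b'-1\ge b-10d$. Summing over $t$ gives
$$
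\mathbb E_\theta|n(\hat\theta-\theta)-U_n|^2\le\log n\int_0^1T_\theta\Big(\frac{b-10d}{\tau}\Big)d\tau+o(\log n).
$$
Proposition 1 turns this into the risk bound of part (2).

**STEP 6 (counting states).** Stop and output $c_0$ if a counter exceeds $\sqrt t\,n^{\epsilon}$ in absolute value, or if $|C_t|>n$. The counters and $C_t$ are all $O_*(\sqrt t)$. So stopping has probability $O(n^{-q})$ for every $q$ and does not affect the bound.

Each of $c_t$ and $C_t$ takes $O(n^{2d})$ values. The live counters together take at most
$$
(3\sqrt t\,n^{2\epsilon})^{m_t}=O(n^{b'/2+1/4})
$$
values. The remaining registers take $(\log n)^{O(1)}$ values. For large $n$ the product is at most $n^{(b'+8d+1)/2}=n^{b/2}$. This proves part (2).

For part (3), we have $b'\ge d^2$. Keep all $d^2$ counters from time $1$, with $R=\mathrm{Id}$ and any fixed orthonormal basis. Then $\kappa_t^\perp=0$, so the lag in (V.4) is bounded in $L^2$. Proposition 1 bounds $\mathcal D_n(b)$ above by a constant. It also bounds it below by $-\mathbb E|a|^2$, whatever the memory. ∎
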